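\documentclass[12pt]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{\Alph{hypothesis}}

\def\d{{\rm d}}
\def\e{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bs}{\overline\sigma}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Measure-valued optimal portfolios in HJM models]{Measure-valued optimal portfolios in HJM models with finitely or infinitely many factors}
\author{Claude}
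\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a finite horizon consumption-investment problem in which a portfolio is a finite signed measure on the maturities of rolling bonds. The utility is a power function with any exponent $\alpha<1$, $\alpha\ne0$. We prove that an optimal measure-valued strategy exists in HJM models with infinitely many factors and curve-dependent volatility. The volatility is assumed bounded, regular in the curve and Lipschitz in the maturity. The initial curve is continuous of bounded variation, the horizon does not exceed the longest maturity, and the market price of risk is generated by a bond portfolio. Finite-dimensional exogenous noise is allowed if it splits into spanned and unspanned directions. Examples show that existence can fail if the volatility or the initial curve is only H\"older continuous in the maturity, of any order less than one. For finitely many factors an integrability condition suffices. This removes the ellipticity, bounded gradient and spanning assumptions, and the restriction $\alpha>0$, from the existence theorem of Peszat and Zawisza, provided that admissibility refers to the net exposure of the portfolio.
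\end{abstract}

\maketitle

\section{Introduction}

In Merton's problem \cite{Merton} an investor divides capital between a bank account and finitely many stocks, and consumes a fraction $C(t)$ of it per unit of time. If $z(t)$ denotes the capital, the aim is to maximize
\begin{equation}\label{E11}
J=\frac1\alpha\,\E\left[a\int_0^T\e^{-\gamma t}\big(C(t)z(t)\big)^\alpha\d t+b\,\e^{-\gamma T}z(T)^\alpha\right],
\end{equation}
where $\alpha\in(-\infty,0)\cup(0,1)$, $a,b,\gamma\ge0$ and $a+b>0$. Once the optimal volatility of the capital is known, the portfolio is found from a finite system of linear equations.

A bond market has a continuum of instruments. We use the rolling bonds $U(t)(x)$ of Rutkowski \cite{Rutkowski}, indexed by the time to maturity $x\in[0,T^*]$. They satisfy
\begin{equation}\label{E12}
\frac{\d U(t)(x)}{U(t)(x)}=\overline r(t)\d t-\la\tilde\sigma(t)(x),\lambda(t)\d t+\d W(t)\ra,
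\end{equation}
where $\overline r$ is the short rate and $\lambda$ is the market price of risk. A portfolio is a signed measure $\psi_t$ on $[0,T^*]$ of total mass one. The linear system now becomes an integral equation of the first kind,
\begin{equation}\label{E13}
-\int_0^{T^*}\tilde\sigma(t)(x)\,\psi_t(\d x)=\frac{\lambda(t)}{1-\alpha}+Z_t .
\end{equation}
The hedging demand $Z$ is determined by the value function, and the equation need not have a solution.

Peszat and Zawisza \cite[Theorem 4.1]{PZ} solve the problem for $\alpha\in(0,1)$ when the short rate is a function of a finite-dimensional uniformly elliptic diffusion. Their Hypothesis 4 requires that the solution $G$ of a linear parabolic equation have a bounded logarithmic gradient, and that \eqref{E13} be solvable. They leave the verification for $\alpha<0$ open.

In the present paper the existence of an optimal measure is derived from assumptions on the coefficients alone. Theorem \ref{T41} holds for every $\alpha<1$, $\alpha\neq 0$, and covers two classes of models.

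In the first class $W$ is finite-dimensional and only an integrability condition is imposed. This class contains the models of \cite[Theorem 4.1]{PZ} without their Hypothesis 4, as well as degenerate and non-Markovian models. We require square integrability of the net exposure of a portfolio, whereas \cite{PZ} requires it of the gross exposure. The two conventions give the same value.

The second class is our main object. Here $W$ may be infinite-dimensional, and the volatility of a forward rate may depend on that rate, on the whole bond price curve, and on exogenous noise which bonds need not span. The precise conditions are Hypotheses \ref{HB}--\ref{HD}. They include boundedness of the volatility and $T\le T^*$. If the exogenous noise is absent or entirely unspanned, we also obtain the estimate
\begin{equation}\label{E14}
\|\widehat\psi_t\|_{\Var}\le c\,\big(1+\Var(f(t,\cdot);[t,T^*])\big),
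\end{equation}
where $f(t,\cdot)$ is the forward curve. Thus the gross position of the investor is controlled by the total variation of the current curve. Theorem \ref{T42} shows that the order of this bound cannot be improved. It also gives models, H\"older continuous in the maturity of any prescribed order less than one, in which no measure-valued strategy is optimal.

\bigskip
Let us compare these results with earlier work. For finitely many assets, optimal consumption plans exist under very general conditions by convex duality, see Karatzas et al.\ \cite{KLSX}, Karatzas and \v Zitkovi\'c \cite{KZ} and Mostovyi \cite{Mostovyi}. The finite-dimensional part of Theorem \ref{T41} combines that theory with a choice of maturities. That $m+1$ bonds suffice for $m$ factors was observed, for terminal wealth, by Ekeland and Taflin \cite{ET}. We give a short proof of the duality facts because we need them for cylindrical noise too. The HJB approach to factor models is developed in Hata et al.\ \cite{HNS} and Gutekunst et al.\ \cite{GHH}. Munk and S\o rensen \cite{MS} identify the hedge with a coupon bond in complete markets.

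With infinitely many factors duality does not settle the question. The measure-valued strategies of Bj\"ork et al.\ \cite{BDKR} do not form a complete space. De Donno and Pratelli \cite{DP1,DP2} therefore find the optimum among generalized integrands and point out that it need not be a measure. Taflin \cite{Taflin} shows that a generalized portfolio may require an infinite loan. The recent variance-optimal hedges of Alberti and Karbach \cite{AK} likewise belong to a completion.

The closest results use Malliavin calculus. They are due to Carmona and Tehranchi \cite{CT} for hedging, and to Ringer and Tehranchi \cite{RT} and Ekeland and Taflin \cite{ET2} for utility of terminal wealth. There a portfolio is a functional on a Sobolev type space of curves, so it may be a distribution which is not a measure. This drawback is discussed in \cite[Section 3]{CT}. Explicit portfolios are known in Gaussian and generalized affine models \cite{ET,RT,CDG}. We are not aware of an earlier existence theorem in the class of finite measures for general curve-dependent volatilities, or of an estimate such as \eqref{E14}.

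From \cite{CT,RT} we take the idea of reading the hedge off the sensitivity of the curve to the noise. We compute this sensitivity by Cameron--Martin shifts, in the manner of Bismut \cite{Bismut}. The new step is to bound it by the supremum norm of the shock to \emph{log bond prices}, although the volatility is not continuous in that norm. The dual of the supremum norm is the total variation norm, and this produces the measure. An envelope argument lets us treat incomplete markets without differentiating the dual optimizer.

\bigskip
Sections \ref{S2} and \ref{S3} describe the strategies and the models. The results are stated in Section \ref{S4}, and Theorem \ref{T41} is proved in Section \ref{S5}. Section \ref{S6} contains examples, and Section \ref{S7} the proof of Theorem \ref{T42}. Standard estimates for forward rates are collected in Appendix \ref{App}.

\section{Controlled process}\label{S2}

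Let $E$ be a separable real Hilbert space with norm $|\cdot|$. Let $W$ be a cylindrical Wiener process on $E$, defined on the canonical space with its completed natural filtration $(\mathfrak F_t)$. We write $\E_t=\E[\,\cdot\,|\mathfrak F_t]$. In \eqref{E12} the real process $\overline r$ and the $E$-valued processes $\lambda$ and $\tilde\sigma(\cdot)(x)$ are predictable. The map $x\mapsto\tilde\sigma(t)(x)$, being a primitive of the forward rate volatility, is continuous and vanishes at $0$. For a finite signed measure $\mu$ on $[0,T^*]$ put
\[
A_t(\mu):=-\int_0^{T^*}\tilde\sigma(t)(x)\mu(\d x).
\]
We denote by $\R_t$ the range of $A_t$. If $\dim E=\infty$, this subspace need not be closed. Adding a multiple of $\delta_0$ to $\mu$ does not change $A_t(\mu)$, so the total mass can always be made equal to one.

Let $\mathbb T=[0,T]$ if $b>0$ and $\mathbb T=[0,T)$ if $b=0$. A process is \emph{locally integrable} if its paths are a.s.\ integrable on compact subsets of $\mathbb T$. A strategy $(\psi,C)$ consists of a weakly predictable process $\psi$ of finite signed measures of mass one and a predictable process $C\ge0$. If $a=0$ we take $C=0$, and a term of \eqref{E11} with zero coefficient is omitted. The strategy is \emph{admissible} if $|\pi|^2+C$ is locally integrable, where $\pi_t=A_t(\psi_t)$ is its \emph{exposure}. Its capital solves
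\begin{equation}\label{E21}
\frac{\d z(t)}{z(t)}=[\overline r(t)-C(t)]\d t+\la\pi_t,\lambda(t)\d t+\d W(t)\ra,\qquad z(0)=z>0 .
\end{equation}
The value $V(z)$ is the supremum of $J$ over admissible strategies. An admissible strategy is \emph{strictly admissible} if, as in \cite{PZ},
\[
\int_0^T\Big(\int_0^{T^*}|\tilde\sigma(t)(x)|\,|\psi_t|(\d x)\Big)^2\d t<\infty\quad\text{a.s.}
\]

Throughout the paper
\[
\theta:=\frac{\alpha}{1-\alpha},\quad \overline a:=a^{1+\theta},\quad\overline\gamma:=(1+\theta)\gamma,\quad
\kappa(\d s):=\e^{-\overline\gamma s}\big(\overline a\,\d s+b^{1+\theta}\delta_T(\d s)\big).
\]
Note that $1+\theta=1/(1-\alpha)>0$. For a predictable $\ell$ with $|\ell|^2$ locally integrable let
\[
B_t:=\e^{\int_0^t\overline r(s)\d s},\qquad H^\ell_t:=B_t^{-1}\exp\Big(-\int_0^t\la\ell_s,\d W(s)\ra-\frac12\int_0^t|\ell_s|^2\d s\Big).
\]

\section{HJM models}\label{S3}

For finitely many factors we need only integrability.

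\begin{hypothesis}\label{HA}
We have $\dim E=m<\infty$ and
\begin{equation}\label{E31}
\begin{gathered}
\E\int_0^T\big(|\overline r|+|\lambda|^2\big)\d t<\infty,\\
\E\int B_s^\alpha\,\kappa(\d s)<\infty\ \text{ if }\alpha<0,\qquad
\E\int (H^\lambda_s)^{-\theta}\kappa(\d s)<\infty\ \text{ if }\alpha>0 .
\end{gathered}
\end{equation}
In this case $Q_t$ denotes the orthogonal projection onto $\R_t^\perp$.
\end{hypothesis}

In the second class $E=E_0\oplus E_1$, where $\dim E_0<\infty$ and $E_1$ is arbitrary. A random coefficient is called \emph{exogenous} if it is jointly measurable and predictable for the filtration of the $E_0$-component of $W$. For $t\le T$ and maturity dates $S\le T^*$, the forward rates solve the equation of Heath, Jarrow and Morton \cite{HJM}
\begin{equation}\label{E32}
\d f(t,S)=\big\la\sigma(t,S),[\bs(t,S)+\lambda(t)]\d t+\d W(t)\big\ra ,
\end{equation}
where $\sigma(t,S)=\Sigma(t,S,f(t,S),p(t))$ and
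\[
\bs(t,S):=\int_t^{t\vee S}\sigma(t,y)\d y,\qquad p(t)(S):=\int_t^{t\vee S}f(t,y)\d y .
\]
Thus $p(t)\in C[0,T^*]$, and $P(t,S)=\e^{-p(t)(S)}$ is the bond price. It is convenient to let \eqref{E32} run also for $t>S$; these values affect nothing else. We put $\overline r(t)=f(t,t)$ and $\tilde\sigma(t)(x)=\bs(t,t+x)$ for $t+x\le T^*$. The volatilities of the remaining rolling bonds are subject only to Section \ref{S2} and Hypothesis \ref{HD}. The space $C[0,T^*]$ carries the supremum norm $|\cdot|_\infty$, and $K$ is a constant.

The next hypothesis concerns the regularity of the data.

\begin{hypothesis}\label{HB}
We have $T\le T^*$, and $f(0,\cdot)$ is continuous and of bounded variation. The $E$-valued coefficient $\Sigma(t,S,\xi,p)$ is exogenous, bounded by $K$ and $K$-Lipschitz in $(S,\xi,p)$. The derivative $\partial_\xi\Sigma$ exists and is $K$-Lipschitz in $(S,\xi)$.
\end{hypothesis}

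Up to exogenous directions, the market price of risk should be the exposure of a bond portfolio. Some condition of this kind is necessary even in Gaussian models, see Example \ref{ExG}.

\begin{hypothesis}\label{HC}
We have
\[
\lambda(t)=\lambda_0(t,p(t))+\int_0^{T^*}\bs(t,S)\,\Lambda(t,p(t);\d S),
\]
where $\lambda_0$ takes values in $E_0$, and $\Lambda$ in the space of signed measures with the total variation norm. Both are exogenous, bounded by $K$ and $K$-Lipschitz in $p$.
\end{hypothesis}

Finally, the exogenous noise should split into an unspanned and a spanned part.

\begin{hypothesis}\label{HD}
There is an exogenous orthogonal projection $Q_t$ with range in $E_0$ such that $Q_t\R_t=\{0\}$ and $(I-Q_t)E_0\subset\R_t$ for almost all $(t,\omega)$.
\end{hypothesis}

Hypothesis \ref{HD} asks for no spanning in $E_1$. It holds automatically if $E=E_0$. It also holds, with $Q_t$ the projection onto $E_0$, whenever $\tilde\sigma$ takes values in $E_1$, and in particular if $E_0=\{0\}$. Under Hypotheses \ref{HB} and \ref{HC}, equation \eqref{E32} has a unique solution and \eqref{E31} holds, see Appendix \ref{App}.

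In both classes we put $\Pi_t=I-Q_t$. Let $\mathcal L$ be the set of predictable $\ell$ such that $|\ell|^2$ is locally integrable and $\Pi\ell=\Pi\lambda$. Replacing $\lambda$ by $\ell\in\mathcal L$ does not change \eqref{E12}. Define
\begin{equation}\label{E33}
\Phi_t(\ell):=\E_t\int_{[t,T]}\big(H^\ell_s/H^\ell_t\big)^{-\theta}\kappa(\d s),\qquad G^\ell_t:=\e^{\overline\gamma t}\Phi_t(\ell).
\end{equation}
If $G^\ell_0<\infty$, then by martingale representation $G^\ell$ is a positive It\^o process on $\mathbb T$. We define $Z^\ell$ by writing its martingale part as $\int G^\ell\la Z^\ell,\d W\ra$.

\section{Main results}\label{S4}

\begin{theorem}\label{T41}
Let $\alpha\in(-\infty,0)\cup(0,1)$. Assume either Hypothesis \ref{HA}, or Hypotheses \ref{HB} to \ref{HD}.

$(i)$ There is $\widehat\ell\in\mathcal L$ such that $G:=G^{\widehat\ell}$ is finite and $\alpha G_t\le\alpha G^\ell_t$ a.s.\ for all $\ell\in\mathcal L$ and $t<T$. We have
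\[
V(z)=\frac1\alpha\, z^\alpha\,G_0^{1-\alpha},
\]
and the supremum of $J$ over strictly admissible strategies is the same.

$(ii)$ With $Z:=Z^{\widehat\ell}$, there is an admissible strategy $(\widehat\psi,\widehat C)$ such that
\begin{equation}\label{E41}
A_t(\widehat\psi_t)=\frac{\widehat\ell_t}{1-\alpha}+Z_t,\qquad\widehat C(t)=\frac{\overline a}{G_t}\qquad\text{a.e.}
\end{equation}
An admissible strategy is optimal if and only if it satisfies \eqref{E41}.

$(iii)$ Under Hypothesis \ref{HA} one can choose $\widehat\psi_t$ supported by at most $m+1$ points. Under Hypotheses \ref{HB} to \ref{HD}, if $Q_t$ is the projection onto $E_0$, one can choose a strictly admissible optimal strategy satisfying \eqref{E14} with $c=c(\alpha,K,T^*)$. Each moment of the right hand side of \eqref{E14} is bounded in $t$.
\end{theorem}

To see that the regularity in the maturity is needed, consider the following model. Let $T=T^*=3$, $a=\gamma=0$, $b=1$, $\lambda=0$, $E_0=\{0\}$ and $E=\mathbb R\oplus E'$. Given $\eps>0$ and a continuous map $e\colon[0,3]\to E'$, put
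\begin{equation}\label{E42}
\Sigma(t,S,\xi)=\begin{cases}\eps\,(0,e(S)),& t\le1,\\ \eps\,(2+\cos\xi,0),&1<t\le2,\\ 0,&t>2,\end{cases}
\end{equation}
and $\tilde\sigma(t)(x)=\bs(t,(t+x)\wedge3)$. We use two choices of $e$. For $\mathsf h\in(0,1)$ let $e_{\mathsf h}(S)$ be the function $\xi\mapsto c_{\mathsf h}(\e^{i\xi S}-1)|\xi|^{-\mathsf h-1/2}$ in $E'=L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. The constant is chosen so that $|e_{\mathsf h}(S)-e_{\mathsf h}(S')|=|S-S'|^{\mathsf h}$. The noise is then a fractional Brownian motion in the maturity. The second choice is the Lipschitz map $e_1(S)=(S-\cdot)^+$ with values in $E'=L^2(0,3)$.

\begin{theorem}\label{T42}
Let $\alpha\in(-\infty,0)\cup(0,1)$ and $\mathsf h\in(0,1]$. Consider the model \eqref{E42} with $e=e_{\mathsf h}$ and with $\eps$ sufficiently small, depending on $\alpha$ and $\mathsf h$.

$(i)$ If $\mathsf h<1$ and $f(0,\cdot)=0$, then $V(z)$ is finite but no admissible strategy is optimal.

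$(ii)$ Let $\mathsf h=1$, and let $f(0,\cdot)$ be continuous with $|f(0,\cdot)|\le1/2$. There are $c_1,c_2>0$, independent of $f(0,\cdot)$, such that every optimal strategy satisfies
\[
\mathbb P\Big(\|\psi_t\|_{\Var}\ge c_1\Var(f(t,\cdot);[2,3])-c_2\Big)\ge\frac12\quad\text{for a.e. }t\in(0,1).
\]
If $f(0,\cdot)$ has infinite variation on $[2,3]$, then no admissible strategy is optimal.
\end{theorem}

In $(i)$ the only assumption of Theorem \ref{T41} that fails is the Lipschitz continuity of $\Sigma$ in $S$. In $(ii)$ all the assumptions hold as soon as $f(0,\cdot)$ has bounded variation.

\begin{remark}\label{R43}
Suppose that the assumptions of Theorem \ref{T41} hold and that $G_0^\lambda<\infty$. By the theorem and Lemma \ref{L51} below,
\[
V(z)=\frac1\alpha z^\alpha(G^\lambda_0)^{1-\alpha}\quad\text{if and only if}\quad\frac{\lambda(t)}{1-\alpha}+Z^\lambda_t\in\R_t\ \text{ a.e.}
\]
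In the factor model of \cite{PZ}, Girsanov's theorem identifies $G^\lambda_t$ with their Feynman--Kac function $G(t,Y(t))$. Hence $Z^\lambda=\Sigma_Y^\top D_yG/G$, where $\Sigma_Y$ is the diffusion matrix of the factor $Y$. So the spanning part of their Hypothesis 4, required only almost everywhere, is necessary and sufficient for this function to give the value. This holds for both signs of $\alpha$, and no gradient bound is needed. When spanning fails, $\lambda$ must be replaced by $\widehat\ell$. We do not claim that $G^{\widehat\ell}$ comes from a classical solution of a PDE.
\end{remark}

\section{Proof of Theorem \ref{T41}}\label{S5}

\subsection{The relaxed problem}\label{S51}
In this subsection $E$ is arbitrary. We use only \eqref{E31} and the fact that $\Pi_t$ is a predictable orthogonal projection whose range contains $\R_t$. The argument is a version of the fictitious completion method of \cite{KLSX}.

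A \emph{relaxed strategy} is a predictable pair $(\pi,C)$ such that $\Pi\pi=\pi$, $C\ge0$ (with $C=0$ if $a=0$), and $|\pi|^2+C$ is locally integrable. Its capital is given by \eqref{E21}. Every admissible strategy defines a relaxed one. Put $a_s=\overline a\e^{-\overline\gamma s}$, and define the \emph{plan} $x$ of the strategy, $\kappa$-a.e., by $x_s=C(s)z(s)/a_s$ for $s<T$ and $x_T=z(T)/\kappa(\{T\})$. Then
\[
J=\frac1\alpha\,\E\int x_s^\alpha\,\kappa(\d s).
\]

Let $y>0$ be an adapted process with $\E\int y\,\d\kappa<\infty$. We associate with it the pair $(N,u)$ defined by
\begin{equation}\label{E51}
N_t=\E_t\int_{[t,T]}y_s\kappa(\d s),\qquad \d N_t=-a_ty_t\d t+N_t\la u_t,\d W(t)\ra .
\end{equation}
The process $N$ is continuous and positive on $\mathbb T$, so $|u|^2$ is locally integrable. For $y=(H^\ell)^{-\theta}$ we have $N=(H^\ell)^{-\theta}\Phi(\ell)$, and therefore
\begin{equation}\label{E52}
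u=Z^\ell+\theta\ell,\qquad u+\ell=\frac{\ell}{1-\alpha}+Z^\ell,\qquad \frac{a_ty_t}{N_t}=\frac{\overline a}{G^\ell_t}.
\end{equation}

We need two consequences of It\^o's formula. First, let $\ell\in\mathcal L$ and let $(\pi,C)$ be a relaxed strategy. Since $\la\pi,\ell\ra=\la\pi,\lambda\ra$,
\begin{equation}\label{E53}
\pi=u+\ell\ \text{ and }\ C(t)=\frac{a_ty_t}{N_t}\qquad\Longrightarrow\qquad z(t)=\frac{zN_t}{N_0H^\ell_t}.
\end{equation}
Second, if $\tau<T$ is a stopping time and $\xi_s=\int_0^{s\wedge\tau}(\la\eta,\d W\ra+\beta\,\d t)$, then
\begin{equation}\label{E54}
\E\int\xi y\,\d\kappa=\E\Big[\int_0^\tau\xi_t a_ty_t\,\d t+\xi_\tau N_\tau\Big]=\E\int_0^\tau N\big(\la\eta,u\ra+\beta\big)\d t .
\end{equation}
This holds, for example, if $\xi$, $N$ and $\int_0^\cdot(|\eta|^2+|u|^2+|\beta|)\d t$ are bounded up to $\tau$.

\begin{lemma}\label{L51}
For every relaxed strategy, every $\ell\in\mathcal L$ and every $t<T$,
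\begin{align}
\E_t\int_{[t,T]}H^\ell_sx_s\,\kappa(\d s)&\le H_t^\ell z(t),\label{E55}\\
\frac1\alpha\,\E_t\int_{[t,T]}x_s^\alpha\,\kappa(\d s)&\le\frac1\alpha\, z(t)^\alpha\,\Phi_t(\ell)^{1-\alpha}.\label{E56}
\end{align}
If $\Phi_0(\ell)<\infty$, then equality holds in \eqref{E56} at $t=0$ if and only if $\pi=\ell/(1-\alpha)+Z^\ell$ and $C=\overline a/G^\ell$ a.e. In that case $x=z(H^\ell)^{-1-\theta}/\Phi_0(\ell)$, and equality holds for all $t$.
\end{lemma}

\begin{proof}
Write $H=H^\ell$. The process $H_tz(t)+\int_0^tH_sC(s)z(s)\d s$ is a non-negative local martingale, which gives \eqref{E55}. Then \eqref{E56} follows from H\"older's inequality, applied to $x^\alpha=(Hx)^\alpha(H^{-\theta})^{1-\alpha}$ if $\alpha>0$, and to $H^{-\theta}=(Hx)^{-\theta}(x^\alpha)^{1+\theta}$ if $\alpha<0$.

Let $(N,u)$ correspond to $y=H^{-\theta}$. If $(\pi,C)$ has the stated form, then \eqref{E52} and \eqref{E53} give $x=zH^{-1-\theta}/N_0$ and equality for all $t$. Conversely, equality at $t=0$ forces equality in H\"older's inequality and in \eqref{E55} at $t=0$. Hence $x=zH^{-1-\theta}/N_0$. Moreover,
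\[
\E\, H_tz(t)\le z-\E\int_{[0,t)}Hx\,\d\kappa=\E\int_{[t,T]}Hx\,\d\kappa,
\]
so \eqref{E55} is an equality for all $t$. Thus $z(t)=zN_t/(N_0H_t)$. The martingale part of this process gives $\pi=u+\ell$, and the definition of $x$ gives $C$.
\end{proof}

\begin{lemma}\label{L52}
There is $\widehat\ell\in\mathcal L$ with $\Phi_0(\widehat\ell)<\infty$ and $Q\big(\widehat\ell/(1-\alpha)+Z^{\widehat\ell}\big)=0$ a.e.
\end{lemma}

\begin{proof}
Let $w(t)=\kappa([t,T])$, and let $\mathcal H$ be the Hilbert space of predictable $E$-valued $\eta$ with $\E\int_0^Tw|\eta|^2\d t<\infty$. Below, each perturbation is bounded and is switched off after a stopping time $\tau\le T_0<T$. We choose $\tau$ so that $N$ and all the running integrals involved are bounded up to $\tau$. This justifies differentiation under the expectation and the use of \eqref{E54}. Such stopping times can be chosen to increase to $T$.

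\emph{The case $\alpha>0$.} The map $\ell\mapsto-\log H^\ell_s$ is convex. Hence $\Phi_0$ is convex on the closed affine set $\mathcal L\cap\mathcal H$. It is lower semicontinuous by Fatou's lemma, and finite at $\lambda$. It is coercive by Jensen's inequality, since
\[
-\E\int\log H^\ell_s\,\kappa(\d s)=\E\int_0^Tw\big(\overline r+\tfrac12|\ell|^2\big)\d t .
\]
So it has a minimizer $\ell$. Let $(N,u)$ correspond to $(H^\ell)^{-\theta}$, and perturb $\ell$ in a direction $\eta=Q\eta$. The derivative of $-\log H_s^\ell$ is $\int_0^{s\wedge\tau}\la\eta,\d W+\ell\,\d t\ra$. By \eqref{E54}, $\E\int_0^\tau N\la\eta,u+\ell\ra\d t=0$. The choice $\eta=Q(u+\ell)/(1+|u+\ell|)$ gives $Q(u+\ell)=0$, as required.

\emph{The case $\alpha<0$.} We minimize $I=\E\int x^\alpha\d\kappa$ over relaxed strategies with $\E\int w(|\pi|^2+C)\d t<\infty$. By \eqref{E31}, $I$ is finite for $\pi=0$ and $C=\mathbf 1_{\{a>0\}}$. Since $\log x_s$ is concave in $(\pi,C)$, $I$ is convex. Along a minimizing sequence, Jensen's inequality bounds from below the quantity
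\[
\E\int\log x\,\d\kappa=\mathrm{const}+\E\int_0^T\Big[a_t\log C+w\big(\la\pi,\lambda\ra-\tfrac12|\pi|^2-C\big)\Big]\d t ,
\]
where the logarithmic term is absent if $a=0$. We have $a_t\log C\le\frac12wC+a_t\log(2a_t/w)$, and the last term is integrable. Hence $\E\int w(|\pi|^2+C)\d t$ is bounded along the sequence.

By the theorems of Mazur and Koml\'os we may pass to convex combinations such that $\pi^n\to\pi$ in $\mathcal H$ and $C^n\to C$ a.e. Along a subsequence the integrals in $\log x^n$ that involve $\pi^n$ converge a.s., locally uniformly on $\mathbb T$. Also $\liminf\int_0^sC^n\d t\ge\int_0^sC\,\d t$. So $\limsup x^n\le x$, and $(\pi,C)$ is a minimizer by Fatou's lemma.

Let $(N,u)$ correspond to $y=x^\alpha$. Replace $(\pi,C)$ on $[0,\tau]$ by $(\pi+\eps\eta,(1+\eps\chi)C)$, where $\Pi\eta=\eta$. The derivative of $\log x_s$ at $\eps=0$ is
\[
\chi_s\mathbf 1_{\{s\le\tau\}}+\int_0^{s\wedge\tau}\big(\la\eta,\d W+(\lambda-\pi)\d t\ra-\chi C\,\d t\big).
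\]
By \eqref{E54},
\[
\E\int_0^\tau\big[N\la\eta,u+\lambda-\pi\ra+\chi(a_tx^\alpha-CN)\big]\d t=0 .
\]
Therefore $\pi=\Pi(u+\lambda)$ and $CN=a_tx^\alpha$. In particular $\ell:=\pi-u$ belongs to $\mathcal L$, and \eqref{E53} applies. The second identity and the definition of $x$ give $N_s=x_s^{\alpha-1}z(s)$, $\kappa$-a.e. (At $s=T$ this is the definition of $N_T$.) Comparing with \eqref{E53}, we see that $x^{\alpha-1}$ is a constant multiple of $H^\ell$. So $x^\alpha$ is a constant multiple of $(H^\ell)^{-\theta}$. Thus $\Phi_0(\ell)<\infty$, the process $u$ satisfies \eqref{E52}, and $Q(u+\ell)=Q\pi=0$.
\end{proof}

From now on $G=G^{\widehat\ell}$, $Z=Z^{\widehat\ell}$, $H=H^{\widehat\ell}$, and $(N,u)$ corresponds to $H^{-\theta}$. By Lemmas \ref{L51} and \ref{L52}, the pair
\begin{equation}\label{E57}
\widehat\pi=\frac{\widehat\ell}{1-\alpha}+Z=\Pi\Big(\frac{\lambda}{1-\alpha}+Z\Big),\qquad\widehat C=\frac{\overline a}{G}
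\end{equation}
is the unique optimal relaxed strategy. Its reward is $\widehat J=z^\alpha G_0^{1-\alpha}/\alpha$. Applying \eqref{E56} to this strategy gives
\begin{equation}\label{E58}
\alpha\,\Phi_t(\widehat\ell)\le\alpha\,\Phi_t(\ell),\qquad\ell\in\mathcal L,\ t<T.
\end{equation}

\begin{lemma}\label{L53}
If $\widehat\pi_t$ belongs to the closure of $\R_t$ a.e., then the supremum of $J$ over strictly admissible strategies is $\widehat J$. Consequently $V(z)=\widehat J$, and an admissible strategy is optimal exactly when it satisfies \eqref{E41}.
\end{lemma}

\begin{proof}
Let $\mu_1=\delta_0,\mu_2,\dots$ be the finitely supported measures of mass one with rational atoms and weights. The vectors $A_t(\mu_j)$ are dense in $\R_t$. Among the $\mu_j$ with $j\le n$ and $\int|\tilde\sigma(t)|\,\d|\mu_j|\le n$, let $\psi^n_t$ be the first whose exposure is closest to $\widehat\pi_t$. Then $|A_t(\psi^n_t)-\widehat\pi_t|$ is at most $|\widehat\pi_t|$ and tends to $0$. So the plans $x^n$ of $(\psi^n,\widehat C)$ converge to the optimal plan in $\mathbb P\otimes\kappa$-measure.

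We now keep a small reserve, a device similar to the perturbation in \cite{HHJ}. Invest the part $1-\eps$ of the initial capital according to $(\psi^n,\widehat C)$. Invest the rest according to $(\delta_0,\mathbf 1_{\{a>0\}})$, whose plan we denote by $x^0$. The combined strategy is strictly admissible and has the plan $(1-\eps)x^n+\eps x^0$. The lower limit of its rewards is at least $(1-\eps)^\alpha\widehat J$. For $\alpha>0$ this is Fatou's lemma. For $\alpha<0$ it follows by dominated convergence, with the majorant $(\eps x^0)^\alpha$. Let $\eps\downarrow0$.
\end{proof}

To prove parts $(i)$ and $(ii)$ it remains to find a predictable $\widehat\psi$ with $A_t(\widehat\psi_t)=\widehat\pi_t$.

\subsection{Finitely many factors}
Assume Hypothesis \ref{HA}, and enumerate the rational points $x_j$ of $[0,T^*]$. Keep those vectors $\tilde\sigma(t)(x_j)$ which are not in the span of their predecessors. This is a predictable choice of a basis of $\R_t$ with at most $m$ elements. In particular $\Pi_t$ is predictable. Expand $\widehat\pi_t\in\R_t$ in this basis and put the remaining mass at $0$. This proves the theorem under Hypothesis \ref{HA}.

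\subsection{Sensitivity of the forward curve}
For the rest of the section assume Hypotheses \ref{HB} to \ref{HD}. Fix $t<t+\delta<T$, $h\in E_1$ with $|h|\le1$, and $\eps\in[-1,1]$. Let $k_s=h\mathbf 1_{(t,t+\delta]}(s)$, and let $\tau_\eps$ be the shift $W\mapsto W+\eps\int_0^\cdot k_s\d s$ of the canonical space. It preserves null sets and predictability. It does not change $\mathfrak F_t$-measurable variables or exogenous coefficients. We write $X^\eps=X\circ\tau_\eps$ and $\Delta X=X^\eps-X$. Then $f^\eps$ solves \eqref{E32} with $\d W+\eps k\,\d s$ in place of $\d W$. Put
\[
\|X\|_q:=(\E_t|X|^q)^{1/q},\qquad \V_t:=1+\Var(f(t,\cdot);[t,T^*]),
\]
\[
n(s):=\sup_S|\la\bs(s,S),h\ra| .
\]
The letter $c$ denotes constants depending only on $K$, $T^*$, $\alpha$ and the exponents involved.

\begin{lemma}\label{L54}
Let $q\ge2$ and $\varpi:=|\eps|\,\V_t\int_t^{t+\delta}\|n(v)\|_{2q}\d v$. Then
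\[
\Big\|\sup_{t\le s\le T}\Big|\int_t^s\Delta\overline r(y)\d y\Big|\,\Big\|_q\le c\varpi,\qquad \|\Delta\lambda(s)\|_q\le c\varpi\quad\text{for }s\in[t,T].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a decomposition.} We have $\Delta\sigma=D\,\Delta f+R$, where
\[
D(s,S)=\int_0^1\partial_\xi\Sigma\big(s,S,f(s,S)+v\Delta f(s,S),p(s)\big)\d v,\qquad|R(s,S)|\le K|\Delta p(s)|_\infty .
\]
The fields $D$ and $\beta:=\bs^\eps+\lambda^\eps+\eps k$ are bounded, and
\[
\d\Delta f=\la D\Delta f+R,\d W+\beta\,\d s\ra+\la\sigma,\Delta\bs+\Delta\lambda+\eps k\ra\d s,\qquad\Delta f(t,\cdot)=0.
\]
Let $F(\cdot,S)$ be the stochastic exponential of $\int_t^\cdot\la D(s,S),\d W+\beta(s,S)\d s\ra$, and let $F_v(s,S)=F(s,S)/F(v,S)$. Write $\Delta f=\zeta+\rho$, where
\[
\zeta(s,S):=\eps\int_t^sF_v(s,S)\la\sigma(v,S),k_v\ra\d v .
\]
Then $\rho(t,\cdot)=0$ and
\begin{equation}\label{E59}
\d\rho=\la D\rho+R,\d W+\beta\,\d s\ra+\la\sigma,\Delta\bs+\Delta\lambda\ra\d s .
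\end{equation}
The field $\zeta$ itself need not be of order $\varpi$. However, it enters \eqref{E59} only through integrals over maturities, which we estimate next.

\emph{Step 2: integration by parts in the maturity.} Put $d(S,S')=|S-S'|+|f(t,S)-f(t,S')|$. Call a continuous field $X$ on $[t,T^*]$ \emph{regular} if, for each $q'\ge2$,
\[
\|X(S)\|_{q'}\le c,\qquad\|X(S)-X(S')\|_{q'}\le c\,d(S,S').
\]
Summing over dyadic partitions and using monotone convergence, we get for such a field
\begin{equation}\label{E510}
\big\|\sup|X|+\Var X\big\|_{q'}\le c\V_t .
\end{equation}
Products of regular fields are regular. By \eqref{EA1} and Hypothesis \ref{HB}, the fields $D(s,\cdot)$ and $\beta(s,\cdot)$ are regular, uniformly in $s$. By the Burkholder--Davis--Gundy (BDG) inequality, so is $\log F_v(s,\cdot)$. All moments of $F_v(s,S)$ are bounded. Since $|\e^x-\e^{x'}|\le(\e^x+\e^{x'})|x-x'|$, the fields $F_v(s,\cdot)$ and $D(s,\cdot)F_v(s,\cdot)$ are regular, uniformly in $v\le s$. Here we use a jointly continuous version of $F$, obtained as in Appendix \ref{App}.

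For $y\ge v$ the function $\la\sigma(v,y),h\ra$ is the derivative of $g_v(y):=\la\bs(v,y),h\ra$, and $|g_v|\le n(v)$. Thus for $v\le s\le S$,
\[
\Big|\int_s^SX(y)\la\sigma(v,y),h\ra\d y\Big|\le\big(2\sup|X|+\Var X\big)\,n(v).
\]
By \eqref{E510} and the inequalities of H\"older and Minkowski,
\begin{equation}\label{E511}
\Big\|\sup_{S\ge s}\Big|\int_s^S\zeta(s,y)\d y\Big|\,\Big\|_q+\Big\|\sup_{S\ge s}\Big|\int_s^SD(s,y)\zeta(s,y)\d y\Big|\,\Big\|_q\le c\varpi .
\end{equation}

\emph{Step 3: the remainder.} Let $\varrho(s)$ be the supremum of $\|\rho(s',S)\|_q$ over $s'\in[t,s]$ and $S\in[t,T^*]$. It is finite because the coefficients are bounded. From \eqref{E511} we obtain first $\|\,|\Delta p(s)|_\infty\|_q\le c(\varpi+\varrho(s))$, and then the same bound for $|\Delta\bs(s,\cdot)|_\infty$. By Hypothesis \ref{HC},
\[
|\Delta\lambda(s)|\le c\big(|\Delta p(s)|_\infty+|\Delta\bs(s,\cdot)|_\infty\big).
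\]
Equation \eqref{E59} and the BDG inequality now give $\varrho(s)^2\le c\int_t^s(\varpi^2+\varrho(v)^2)\d v$. By Gronwall's lemma $\varrho\le c\varpi$. The estimate of $\Delta\lambda$ follows.

\emph{Step 4: the short rate.} We have $\Delta\overline r(y)=\zeta(y,y)+\rho(y,y)$, and the second term is covered by Step 3. Fix $v\in[t,t+\delta]$ and put $X(y)=F_v(y,y)$. By Fubini's theorem it suffices to show that
\begin{equation}\label{E512}
\Big\|\sup_{v\le s\le T}\Big|\int_v^sX\,\d g_v\Big|\,\Big\|_q\le c\V_t\|n(v)\|_{2q}.
\end{equation}
In general $X$ has infinite variation, so Step 2 does not apply. Take a partition $v=y_0<\dots<y_l=T$ and write
\begin{align*}
X(y_{i+1})-X(y_i)={}&\big[F_v(y_i,y_{i+1})-F_v(y_i,y_i)\big]\\
&+\int_{y_i}^{y_{i+1}}F_v(s,y_{i+1})\la D(s,y_{i+1}),\d W+\beta(s,y_{i+1})\d s\ra .
\end{align*}
For any $\mathfrak F_v$-measurable weights $|w_i|\le1$ this gives
\begin{equation}\label{E513}
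\Big\|\max_j\Big|\sum_{i<j}w_i\big(X(y_{i+1})-X(y_i)\big)\Big|\,\Big\|_{2q}\le c\V_t .
\end{equation}
Indeed, the brackets contribute at most $c\sum_id(y_i,y_{i+1})\le c\V_t$. The weighted integrals add up to a single It\^o process whose coefficients have bounded moments, and the BDG inequality applies. Since $g_v(v)=0$, summation by parts gives
\[
\sum_{i<j}X(y_{i+1})\big(g_v(y_{i+1})-g_v(y_i)\big)=X(y_j)g_v(y_j)-\sum_{i<j}g_v(y_i)\big(X(y_{i+1})-X(y_i)\big).
\]
Apply \eqref{E513} with $w_i=1$ to the first term, recalling that $X(v)=1$. Apply it with $w_i=g_v(y_i)/n(v)$, where $0/0=0$, to the second. By H\"older's inequality, the maximum over $j$ of the left hand side satisfies the bound in \eqref{E512}. As $X$ is continuous and $g_v$ is Lipschitz, \eqref{E512} follows from Fatou's lemma when the mesh tends to zero.
\end{proof}

\subsection{The hedging demand}
For a process $X$ on $[t,T]$ define the average
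\[
\mathbb M[X]:=\Phi_t(\widehat\ell)^{-1}\,\E_t\int_{[t,T]}X_s\,(H_s/H_t)^{-\theta}\kappa(\d s).
\]

\begin{lemma}\label{L55}
There is $q=q(\alpha)\ge2$ such that $|\mathbb M[X]|\le c\,\|\sup_s|X_s|\,\|_q$.
\end{lemma}

\begin{proof}
Let $Y=\int_{[t,T]}(H_s/H_t)^{-\theta}\kappa(\d s)$ and $\Phi=\E_tY=\Phi_t(\widehat\ell)$. By H\"older's inequality it is enough to show that $\|Y\|_\nu\le c\Phi$ for some $\nu>1$. Put $\Gamma=\int_{[t,T]}P(t,s)^{-\theta}\kappa(\d s)$.

Let $\alpha<0$ and $1<\nu<1/|\theta|$. We have $H_s/H_t=L_sB_t/B_s$ with $\E_tL_s\le1$. H\"older's inequality and \eqref{EA3} give $\|(H_s/H_t)^{-\theta}\|_\nu\le cP(t,s)^{-\theta}$. So $\|Y\|_\nu\le c\Gamma$. On the other hand, $\Gamma\le c\Phi_t(\lambda)\le c\Phi$ by \eqref{EA3} and \eqref{E58}.

Let $\alpha>0$ and $1<\nu<1/\alpha$. The process $x_s=(H_s/H_t)^{-1-\theta}$ is the optimal plan, scaled so that the capital at time $t$ is $\Phi$. With $L_s=H^\lambda_s/H^\lambda_t$, inequality \eqref{E55} gives $\E_t\int_{[t,T]}Lx\,\d\kappa\le\Phi$. Pathwise,
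\[
Y=\int_{[t,T]}x^\alpha\d\kappa\le\Big(\int_{[t,T]}Lx\,\d\kappa\Big)^\alpha\Big(\int_{[t,T]}L^{-\theta}\d\kappa\Big)^{1-\alpha}.
\]
So $\|Y\|_\nu\le c\Phi^\alpha\Gamma^{1-\alpha}$ by H\"older's inequality and \eqref{EA3}. Since $Q\bs=0$, the process $HP(\cdot,s)$ is a positive local martingale on $[0,s]$. Hence $\E_t(H_s/H_t)\le P(t,s)$, and Jensen's inequality gives $\Gamma\le\Phi$.
\end{proof}

\begin{proposition}\label{P56}
For almost all $(t,\omega)$,
\begin{equation}\label{E514}
|\la Z_t,h\ra|\le c\,\V_t\sup_S|\la\bs(t,S),h\ra|\qquad\text{for all }h\in E_1 .
\end{equation}
\end{proposition}

\begin{proof}
We test \eqref{E58} with $\ell=\Pi\lambda+(Q\widehat\ell)\circ\tau_{-\eps}$. Since $Q$ is exogenous, $\ell\in\mathcal L$ and $\ell\circ\tau_\eps=\widehat\ell+\Pi\Delta\lambda$. For an $\mathfrak F_s$-measurable $X\ge0$ the Cameron--Martin formula reads
\[
\E_tX=\E_t\Big[X^\eps\exp\Big(-\eps\int_t^s\la k,\d W\ra-\frac{\eps^2}2\int_t^s|k|^2\d v\Big)\Big].
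\]
Apply it to $(H^\ell_s/H^\ell_t)^{-\theta}$, and use $\Pi k=k$ and $\Pi\widehat\ell=\Pi\lambda$. We obtain $\Phi_t(\ell)=\Phi_t(\widehat\ell)\,\mathbb M[\e^\Xi]$, where
\begin{align*}
\Xi_s&=\theta\,\Theta_s-\eps\,\xi_s-\frac{\eps^2}2\int_t^s|k|^2\d v,\qquad\xi_s=\int_t^s\la k,\d W-\theta\lambda\,\d v\ra,\\
\Theta_s&=\int_t^s\Delta\overline r\,\d v+\int_t^s\big\la\Pi\Delta\lambda,\d W+(\lambda+\tfrac12\Delta\lambda+\eps k)\d v\big\ra .
\end{align*}
By Lemma \ref{L54}, $\|\sup|\Theta|\,\|_q\le c\varpi$ for every $q\geq 2$. Since $n$ is bounded, also $\|\sup|\Xi|\,\|_q\le c|\eps|\V_t$.

All conditional exponential moments of $\sup|\Xi|$ are bounded by constants. For the stochastic integrals this holds because their integrands are bounded. For $\int|\Delta\overline r|\d v$ it follows from Jensen's inequality, since each $\Delta f(v,v)$ is such an integral plus a bounded term.

Now take $q$ from Lemma \ref{L55}. Using $|\e^\Xi-1-\Xi|\le\Xi^2\e^{|\Xi|}$ we get
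\[
\big|\mathbb M[\e^\Xi]-1+\eps\,\mathbb M[\xi]\big|\le c\varpi+c\,\eps^2\V_t^2 .
\]
By \eqref{E58}, $\alpha(\mathbb M[\e^\Xi]-1)\ge0$ for both signs of $\eps$. Hence $|\eps\,\mathbb M[\xi]|\le c\varpi+c\eps^2\V_t^2$. Dividing by $|\eps|$ and letting $\eps\to0$ along a sequence, we find
\[
|\mathbb M[\xi]|\le c\V_t\int_t^{t+\delta}\|n(v)\|_{2q}\d v .
\]

By the proof of Lemma \ref{L55} with $t=0$, the martingale $\int N\la u,\d W\ra$ is bounded in $L^\nu$, and $\sup N\in L^\nu$. All moments of $\sup|\xi|$ are finite. By the BDG and H\"older inequalities, the local martingale part of $\xi N$ is therefore a martingale, and \eqref{E54} holds conditionally on $\mathfrak F_t$. Since $\la h,u-\theta\lambda\ra=\la h,Z\ra$ by \eqref{E52}, we arrive at
\begin{equation}\label{E515}
\Big|\E_t\int_t^{t+\delta}N_v\la h,Z_v\ra\d v\Big|\le c\,N_t\V_t\int_t^{t+\delta}\|n(v)\|_{2q}\d v .
\end{equation}
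The maps $v\mapsto N_v\la h,Z_v\ra\in L^1(\Omega)$ and $v\mapsto n(v)\in L^{2q}(\Omega)$ are Bochner integrable. Let $t$ be a Lebesgue point of both. After division by $\delta$, the two sides of \eqref{E515} converge in probability to $N_t|\la h,Z_t\ra|$ and $cN_t\V_tn(t)$ as $\delta\to0$. This proves the inequality a.e.\ for a fixed $h$. To conclude, use a countable dense subset of the unit ball of $E_1$, continuity in $h$, and homogeneity.
\end{proof}

\subsection{Construction of the measure}
Let
\[
\mathcal K_t=\Big\{\int\bs(t,S)\mu(\d S):\ \|\mu\|_{\Var}\le c\V_t\Big\}\subset\R_t,
\]
with $c$ from \eqref{E514}. Balls of measures are compact and metrizable in the weak$^*$ topology. The map $\mu\mapsto\int\bs(t,S)\mu(\d S)$ is continuous on them, because $\bs(t,\cdot)$ is continuous. Hence $\mathcal K_t$ is convex and compact. The right hand side of \eqref{E514} is the support function of its projection onto $E_1$. By the separation theorem, $Z_t\in\mathcal K_t+E_0$. Together with \eqref{E57} and Hypotheses \ref{HC} and \ref{HD}, this gives
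\[
\widehat\pi_t\in\R_t+\Pi_tE_0=\R_t\qquad\text{a.e.}
\]

We use the measurable maximum theorem \cite[Theorem 18.19]{AB} in the following form. If a real function is measurable in a parameter and continuous in a variable from a compact metric space, then its minimum is measurable and is attained by a measurable selector. Apply this to $|jA_t(\mu)-\widehat\pi_t|$ on the unit ball of measures, with the predictable $\sigma$-field on the parameters $(t,\omega)$. Take the least $j\in\mathbb N$ for which the minimum is zero, multiply the selector by $j$, and adjust the mass at $0$. This gives $\widehat\psi$. In view of \eqref{E58} and Lemma \ref{L53}, parts $(i)$ and $(ii)$ are proved.

If $Q_t$ is the projection onto $E_0$, then $\Pi_tE_0=\{0\}$. So $\widehat\pi_t=-\int\bs(t,S)\mu(\d S)$ for some $\mu$ with $\|\mu\|_{\Var}\le c\V_t+K/(1-\alpha)$. Select such a $\mu$ predictably in the same way, take its image under $S\mapsto(S-t)^+$, and adjust the mass at $0$. The resulting portfolio satisfies \eqref{E14} and uses only bonds with $t+x\le T^*$, whose volatilities are bounded. The moments of $\V_t$ are bounded by Appendix \ref{App}, so the strategy is strictly admissible. \qed

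\section{Examples}\label{S6}

\begin{example}\textbf{(Factor models)}
Let $\dim E<\infty$, and let $Y$ be a strong solution of an It\^o equation with bounded diffusion matrix and drift of linear growth. Let $\lambda$ be bounded and $|\overline r(t)|\le c(1+|Y(t)|)$. By Gronwall's lemma $\sup_t|Y(t)|$ has all exponential moments. So Hypothesis \ref{HA} holds for every $\alpha$. This covers Hypotheses 1--3 of \cite{PZ}, and ellipticity plays no role. Enlarging the filtration does not increase the value as long as $W$ remains a Wiener process, because the proof of \eqref{E56} at $t=0$ is unchanged.
\end{example}

\begin{example}\textbf{(CIR model)}
Let $\overline r$ be a strictly positive Cox--Ingersoll--Ross process, and let $\lambda$ be a multiple of $\sqrt{\overline r}$. For $\alpha<0$ we have $B^\alpha\le1$, so Hypothesis \ref{HA} holds. Here $\R_t=\mathbb R$ and $\widehat\ell=\lambda$. Thus the Feynman--Kac function, which is only a candidate in \cite{PZ}, does give the value and the optimal strategy.
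\end{example}

\begin{example}\label{ExG}\textbf{(Gaussian models)}
Let $\sigma$ and $\lambda$ be deterministic, and let $\sigma$, $\lambda$ and $f(0,\cdot)$ be bounded. Take $Q=0$. Instead of Hypothesis \ref{HC}, suppose only that $\lambda(t)$ lies in the closure of $\R_t$. By \eqref{EA2}, $G_t$ is a mixture of the powers $P(t,s)^{-\theta}$ with deterministic weights. Hence $Z_t=\theta\int\bs(t,s)\mu_t(\d s)$ for a probability measure $\mu_t$. This is the coupon bond hedge of \cite{MS}. By Lemma \ref{L53}, an optimal strategy can exist only if $\lambda(t)\in\R_t$ for almost all $t$.
\end{example}

\begin{example}\textbf{(Random field with unspanned stochastic volatility)}
Let $E_1=\ell^2$, and let $Y$ be any exogenous process. For all maturities take
\[
\sigma(t,S)=\varphi_0(Y(t))\,\varphi_1(f(t,S))\,\big(j^{-2}\cos(j(S-t))\big)_{j\ge1},
\]
with $\varphi_0$ bounded and Borel and $\varphi_1\in C^2_b(\mathbb R)$. Let $T\le T^*$, let $f(0,\cdot)$ be Lipschitz, and let $\lambda(t)=\varphi_2(Y(t))\,\bs(t,T^*)$ with $\varphi_2$ bounded and Borel. The model has infinitely many factors and a level-dependent volatility, and the noise of $Y$ cannot be hedged. Hypotheses \ref{HB} to \ref{HD} hold with $Q_t$ the projection onto $E_0$. So there is an optimal measure satisfying \eqref{E14}.
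\end{example}

\section{Proof of Theorem \ref{T42}}\label{S7}

Existence of $f$ and formulas \eqref{EA2} and \eqref{EA3} do not use regularity in $S$. So Section \ref{S51} applies with $Q=0$. We have $\widehat\ell=0$, $\widehat\pi=Z$ and $G_t=\E_t\exp(\theta\int_t^3\overline r\,\d s)<\infty$. In this section $c$ and the implied constants depend only on $\alpha$ and $\mathsf h$, and $\eps\le1$.

\emph{Step 1: the value process.} Let $\vartheta=\theta(1+\theta)/2\ne0$. Let $\widetilde{\mathbb P}$ be the Girsanov measure under which $\widetilde W=W-\theta\int\bs(s,3)\d s$ is a Wiener process. By \eqref{EA2},
\begin{equation}\label{E71}
G_t=P(t,3)^{-\theta}\,\widetilde\E_t\exp\Big(\vartheta\int_t^3|\bs(s,3)|^2\d s\Big).
\end{equation}
Put $\varphi=2+\cos$, and let $w$ be the first component of $\widetilde W$. For $s\in[1,2]$,
\begin{equation}\label{E72}
\d f(s,S)=\eps\varphi(f(s,S))\big[\d w+\eps\big(M(s,S)+\theta M(s,3)\big)\d s\big],
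\end{equation}
where $M(s,S)=\int_s^{s\vee S}\varphi(f(s,y))\d y$. For the solution with $f(1,\cdot)=x\in L^2(1,3)$ set
\[
\Gamma=\exp\Big(\vartheta\eps^2\int_1^2M(s,3)^2\d s\Big),\qquad\Psi(x)=\widetilde\E\,\Gamma .
\]
Since $1\le M(s,3)\le6$, we have $1/2\le\Gamma\le2$ for small $\eps$. For $t\le1$, the last factor in \eqref{E71} is a deterministic multiple of $\widetilde\E_t\Psi(f(1,\cdot))$.

\emph{Step 2: the gradient of $\Psi$.} The coefficients of \eqref{E72} are Lipschitz and G\^ateaux differentiable on $L^2(1,3)$, with strongly continuous derivatives. So the derivative $\eta$ of the solution in a direction $g$ solves the linearized equation
\begin{equation}\label{E73}
\begin{aligned}
\d\eta(s,S)={}&\eps\varphi'(f(s,S))\,\eta(s,S)\big[\d w+\eps\big(M(s,S)+\theta M(s,3)\big)\d s\big]\\
&+\eps^2\varphi(f(s,S))\int_s^3(\mathbf 1_{\{y<S\}}+\theta)\varphi'(f(s,y))\eta(s,y)\d y\,\d s,
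\end{aligned}
\end{equation}
with $\eta(1,\cdot)=g$. Let $F(s,S)$ solve \eqref{E73} without its second line, with $F(1,S)=1$. Put $X(s,y)=\mathbf 1_{\{y>s\}}\varphi'(f(s,y))F(s,y)$. By linearity,
\[
\eta(s,S)=F(s,S)g(S)+\int_1^3R(s,S;y)g(y)\d y .
\]
Here $R(\cdot,\cdot\,;y)$ solves \eqref{E73} with zero initial value and with the additional drift $\eps^2\varphi(f(s,S))(\mathbf 1_{\{y<S\}}+\theta)X(s,y)$. Hence $\Psi$ has the bounded gradient
\begin{equation}\label{E74}
\nabla\Psi(x)(y)=2\vartheta\eps^2\,\widetilde\E\Big[\Gamma\int_1^2M(s,3)\Big(X(s,y)+\int_s^3\varphi'(f(s,S))R(s,S;y)\d S\Big)\d s\Big].
\end{equation}

Fix $y,y'\in[2,3]$. In this section $\Delta$ denotes the increment of a function between these two points. Let $d=|y-y'|+|\Delta x|$. By the BDG inequality and Gronwall's lemma, $f(s,y)-x(y)$ and $F(s,y)-1$ are $O(\eps)$ in $L^4(\widetilde{\mathbb P})$, and their increments are $O(\eps d)$. We shall use the elementary inequality
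\begin{equation}\label{E75}
|\Delta\sin(x+g)-\Delta\sin x|\le|g(y)|\,|\Delta x|+|\Delta g| .
\end{equation}
It gives $\Delta X(s,\cdot)=-\Delta\sin x+O(\eps d)$ in $L^2(\widetilde{\mathbb P})$ for $s<2$.

In the norm of $L^1(\d S;L^2(\widetilde{\mathbb P}))$, the additional drifts for $y$ and $y'$ differ by $O(\eps^2d)$. By the BDG inequality and Gronwall's lemma, the same is true of $R(s,\cdot\,;y)$ and $R(s,\cdot\,;y')$. Substituting into \eqref{E74}, we obtain, uniformly in $x$,
\begin{equation}\label{E76}
\Delta\nabla\Psi(x)=2\vartheta\eps^2\big[-\omega(x)\,\Delta\sin x+O(\eps d)\big],
\end{equation}
where $\omega(x)=\widetilde\E\big[\Gamma\int_1^2M(s,3)\d s\big]\in[\tfrac12,12]$.

\emph{Step 3: the only possible portfolio.} Let $t<1$. Under $\widetilde{\mathbb P}$ the increment $g=f(1,\cdot)-f(t,\cdot)$ is Gaussian and independent of $\mathfrak F_t$. The Clark--Ocone formula and \eqref{E71} give $Z_t=\big(0,\eps\int_t^3k_t(y)e(y)\d y\big)$, where
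\[
k_t(y)=\theta+\mathbf 1_{\{y>1\}}\frac{\widetilde\E_t\nabla\Psi(f(1,\cdot))(y)}{\widetilde\E_t\Psi(f(1,\cdot))}.
\]
The function $k_t$ is bounded, and it is continuous on $[2,3]$ by \eqref{E76}. On the other hand,
\[
A_t(\psi)=\Big(0,-\eps\int_t^3\psi((y-t,3])\,e(y)\d y\Big).
\]
So $Z_t$ lies in the closure of $\R_t$ for $t<1$. For $1<t<2$ we have $Z_t\in\mathbb R\oplus\{0\}=\R_t$, and for $t>2$ we have $Z_t=0$. By Lemma \ref{L53}, any optimal $\psi$ satisfies $A_t(\psi_t)=Z_t$ a.e.

If $\phi$ is bounded and $\int_0^3\phi(y)e(y)\d y=0$, then $\phi=0$ a.e. Indeed, for $\mathsf h<1$ the Fourier transform of $\phi$ is then constant, hence zero. For $\mathsf h=1$ differentiate twice. Therefore $k_t(y)=-\psi_t((y-t,3])$ for a.e.\ $y$. By continuity of $k_t$,
\begin{equation}\label{E77}
\Var(k_t;[2,3])\le\|\psi_t\|_{\Var}<\infty\qquad\text{a.e. on }(0,1)\times\Omega .
\end{equation}

\emph{Step 4: the variation of $k_t$.} For $t\le1$ and $y\in[2,3]$,
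\begin{equation}\label{E78}
f(t,y)=f(0,y)+\eps\la (0,e(y)),W(t)\ra+\eps^2\int_0^t\Big\la e(y),\int_s^ye(v)\d v\Big\ra\d s .
\end{equation}
The second term has the law of $\eps\sqrt t$ times a fixed continuous Gaussian process. The last term is $O(\eps^2)$, and its increment is at most $c\eps^2(|\Delta e|+|y-y'|)$. So for small $\eps$ and all $t<1$, the event $\Omega_t=\{\sup_{[2,3]}|f(t,\cdot)|\le1\}$ has probability at least $1/2$. In the same way,
\[
\widetilde\E|g(y)|\le c\eps,\qquad\widetilde\E|\Delta g|\le c\eps\sqrt{1-t}\,\big(|\Delta e|+|y-y'|\big).
\]
On $\Omega_t$ we have $|\Delta\sin f(t,\cdot)|\ge\frac12|\Delta f(t,\cdot)|$, because $\cos1>1/2$. Apply \eqref{E76} at the point $f(t,\cdot)+g$, use \eqref{E75}, and average over $g$. For small $\eps$ we find, on $\Omega_t$,
\begin{equation}\label{E79}
|\Delta k_t|\ge|\vartheta|\eps^2\Big(\frac18|\Delta f(t,\cdot)|-c\eps\sqrt{1-t}\,|\Delta e|-c|y-y'|\Big).
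\end{equation}

Let $\mathsf h=1$. Summing \eqref{E79} over partitions and using \eqref{E77} gives the inequality in $(ii)$. The second term in \eqref{E78} is now an integrated Brownian motion in $y$, so $f(t,\cdot)-f(0,\cdot)$ is a.s.\ Lipschitz on $[2,3]$. If $f(0,\cdot)$ has infinite variation there, so does $f(t,\cdot)$. Then \eqref{E79} contradicts \eqref{E77}, and $(ii)$ is proved.

Let $\mathsf h<1$ and $f(0,\cdot)=0$. The second term in \eqref{E78} is $\eps\sqrt t\,\beta(y)$, where $\beta$ is a fractional Brownian motion of index $\mathsf h$. Divide $[2,3]$ into $j$ equal intervals. By self-similarity and the ergodic theorem, $j^{\mathsf h-1}\sum|\Delta\beta|\to\sqrt{2/\pi}$ in probability, hence a.s.\ along a subsequence. Also $j^{\mathsf h-1}\sum|\Delta e|=1$. Thus \eqref{E79} yields, a.s.\ on $\Omega_t$,
\[
\limsup_{j\to\infty}j^{\mathsf h-1}\sum|\Delta k_t|\ge|\vartheta|\eps^3\Big(\frac18\sqrt{2t/\pi}-c\eps-c\sqrt{1-t}\Big).
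\]
For small $\eps$ the right hand side is positive for all $t$ in some interval $(t_0,1)$. For these $t$ the function $k_t$ has infinite variation a.s.\ on $\Omega_t$. This contradicts \eqref{E77} and proves $(i)$. \qed

\appendix
\section{Basic estimates for the HJM equation}\label{App}

Assume Hypotheses \ref{HB} and \ref{HC}. The quantities $\sigma$, $\bs$ and $\lambda$ are bounded. The maps that send $f(t,\cdot)\in L^1(0,T^*)$ to $p(t)$, $\bs(t,\cdot)$ and $\lambda(t)$ are Lipschitz, with the supremum norm on the first two. Picard iteration in the norm $\sup_S(\E\sup_t|f(t,S)|^2)^{1/2}$ therefore gives a unique jointly measurable solution of \eqref{E32}.

The coefficients of the equations for two maturities $S$ and $S'$ differ by at most $c(|S-S'|+|f(s,S)-f(s,S')|)$. The BDG inequality and Gronwall's lemma give, for $q\ge2$,
\begin{equation}\label{EA1}
\Big(\E_t\sup_{t\le s\le T}|f(s,S)-f(s,S')|^q\Big)^{1/q}\le c\big(|S-S'|+|f(t,S)-f(t,S')|\big).
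\end{equation}
The same holds if a drift bounded by $1$ is added to $W$.

Take $t=0$ in \eqref{EA1}, and use $S+\Var(f(0,\cdot);[0,S])$ as a new parameter. Kolmogorov's criterion then gives a jointly continuous version of $f$. Summing \eqref{EA1} over dyadic partitions shows that $\sup_t\E\,\V_t^q<\infty$ for every $q$.

Finally, the stochastic Fubini theorem gives, for $t\le s\le T$,
\begin{equation}\label{EA2}
\int_t^s\overline r(v)\d v=-\log P(t,s)+\int_t^s\big\la\bs(v,s),\d W(v)+[\lambda(v)+\tfrac12\bs(v,s)]\d v\big\ra .
\end{equation}
Let $L$ be either $B_t/B_s$ or $H^\lambda_s/H^\lambda_t$. By \eqref{EA2}, $\log(L/P(t,s))$ is a bounded term plus an It\^o integral with bounded integrand. So for every $\varsigma\in\mathbb R$ and $q\ge1$ there is $c=c(\varsigma,q,K,T^*)$ such that
\begin{equation}\label{EA3}
c^{-1}P(t,s)^\varsigma\le\big(\E_tL^{\varsigma q}\big)^{1/q}\le c\,P(t,s)^\varsigma .
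\end{equation}
Since $\sup_t\E|f(t,t)|<\infty$, the case $t=0$ gives \eqref{E31}.

\end{document}
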